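# On the Worst-Case Complexity of Conjugate Gradient Methods with Powell's Restart Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kou, Zhang, Ai and Liu added Powell's restart test to the Fletcher-Reeves (FR), Polak-Ribière-Polyak (PRP), Hestenes-Stiefel (HS) and Dai-Yuan (DY) methods and studied their global convergence, without rates. We bound the number of iterations needed to reach $\|\nabla f\|\le\varepsilon$ under their generalized improved Wolfe line search, with $\sigma_2<\infty$ and, for FR, $\sigma_1+\sigma_2<1$. Let $f$ be bounded below and have a $\nu$-Hölder gradient ($0<\nu\le1$) or a bounded $(\nu-1)$-Hölder Hessian ($1<\nu\le2$). For the restarted FR and DY methods the worst case is $\Theta(\varepsilon^{-1-2/\nu})$ if the iterates stay in a set of given diameter, and $\Theta(\varepsilon^{-2-2/\nu})$ in general. A Lipschitz Hessian and bounded iterates thus give $\Theta(\varepsilon^{-2})$. For $\nu\le1$ and bounded iterates, the upper bound holds for all nonnegative conjugate gradient parameters that give descent directions, and it is sharp for PRP and HS. The lower bounds come from examples in $\mathbb R^{10}$ on which the four methods coincide. Without bounded iterates, the restarted PRP and HS methods can fail to converge.

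**Key words:** *conjugate gradient method, Powell's restart strategy, worst-case complexity, lower bound, Hölder continuous Hessian*

**Mathematics Subject Classification:** *90C30, 49M37, 90C60*

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable and bounded below. For complexity bounds we measure smoothness by a number $\nu\in(0,2]$.

**Assumption 1.1.** One of the following holds for all $x,y\in\mathbb R^n$.

(i) $0<\nu\le1$ and $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$.

(ii) $1<\nu\le2$, $f$ is twice differentiable, $\|\nabla^2f(x)\|\le L$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^{\nu-1}$.

Thus $\nu=1$ means a Lipschitz gradient and $\nu=2$ a Lipschitz Hessian.

Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method starts with $d_1=-g_1$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.2}$$

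The classical parameters [11, 19, 20, 13, 7] are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\quad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.\tag{1.3}$$

Powell [21] proposed restarting when consecutive gradients are far from orthogonal, namely when

$$|g_k^Tg_{k+1}|>c\|g_{k+1}\|^2\tag{1.4}$$

for a fixed $c\in(0,1)$. Kou, Zhang, Ai and Liu [14] set $\beta_k=0$ whenever (1.4) holds, and called the resulting methods FR\*, PRP\*, HS\* and DY\*. Their convergence theorems assume a Lipschitz gradient, treat each formula separately, and give no rate. The underlying theory is that of Al-Baali [1], Gilbert and Nocedal [12], and Dai and Yuan [6, 7]. Dai et al. [4] showed that sufficient descent can be dispensed with in that theory.

Complexity bounds are known in other settings. Das Gupta et al. [9] analyze FR and PRP with exact line search on strongly convex functions. For nonconvex functions with Lipschitz gradient, Chan–Renous-Legoubin and Royer [3], Neumaier, Kimiaei and Azmi [18], and Mohammad et al. [17] design CG methods with other restart rules that attain $O(\varepsilon^{-2})$. This is also the order of steepest descent [2]. Test (1.4) does not inspect the search direction at all, and we know of no published complexity bound for the four methods of [14] on nonconvex functions.

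Our main result is the following table of worst-case iteration counts for reaching $\|g_k\|\le\varepsilon$. The line search is that of [14], with $\sigma_2<\infty$ and, for FR\*, $\sigma_1+\sigma_2<1$. Corollary 5.4 is the precise statement.

| Methods | Smoothness | Iterates of given diameter | No boundedness assumption |
|---|---|---|---|
| FR\*, DY\* | $0<\nu\le2$ | $\Theta(\varepsilon^{-1-2/\nu})$ | $\Theta(\varepsilon^{-2-2/\nu})$ |
| PRP\*, HS\* | $0<\nu\le1$ | $\Theta(\varepsilon^{-1-2/\nu})$ | may fail to converge |

In particular, for bounded iterates the unmodified FR\* and DY\* methods attain $O(\varepsilon^{-2})$ when the Hessian is Lipschitz, and they do not attain it for any $\nu<2$. The lower bounds concern these methods only. With a Lipschitz Hessian, accelerated methods reach $O(\varepsilon^{-7/4})$ [15].

We also strengthen the qualitative result for bounded iterates. With Powell's test, any nonnegative parameters that give descent directions yield $\liminf\|g_k\|=0$, even if $\nabla f$ is merely continuous.

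Section 2 states the algorithm and three basic estimates. Section 3 treats arbitrary nonnegative parameters, which include those of HS\* and PRP\*. Section 4 treats FR\* and DY\*. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 The Line Search and the Restart Test

The generalized improved Wolfe conditions of [14], which extend those of Dai and Kou [5], are

$$f(x_{k+1})\le f(x_k)+\min\{\epsilon_0|f(x_k)|,\ \delta\alpha_kg_k^Td_k+\eta_k\},\tag{2.1}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k.\tag{2.2}$$

Here $\epsilon_0>0$, $0<\delta<\sigma_1<1$, $0<\sigma_2<\infty$, and the numbers $\eta_k\ge0$ are summable. Steps that satisfy the strong Wolfe conditions are a special case.

**Algorithm 2.1.**

Step 0. Choose $x_1$ and $c\in(0,1)$. Put $d_1=-g_1$ and $k=1$.

Step 1. Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ satisfying (2.1)–(2.2), and put $x_{k+1}=x_k+\alpha_kd_k$.

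Step 2. If (1.4) holds or $g_{k+1}=0$, put $\beta_k=0$. Otherwise take any $\beta_k\ge0$ such that the direction in (1.2) satisfies $g_{k+1}^Td_{k+1}<0$. Increase $k$ and return to Step 1.

When (1.4) fails we have $g_{k+1}^Ty_k\ge(1-c)\|g_{k+1}\|^2$, and (2.2) gives $d_k^Ty_k>0$. All four parameters in (1.3) are then nonnegative. Hence the methods of [14] are instances of Algorithm 2.1 whenever their directions are descent directions. If a formula does not give descent, we agree to take $\beta_k=0$.

We use the notation

$$s_k=x_{k+1}-x_k,\quad u_k=\frac{d_k}{\|d_k\|},\quad w_k=-g_k^Tu_k>0,\quad a_k=-g_k^Ts_k=w_k\|s_k\|,$$

$$\theta=\min\{1-c,1-\sigma_1\},\qquad \Delta=f(x_1)-\inf f+\sum_k\eta_k.$$

The number $D\le\infty$ bounds the diameter of the set of iterates. In Sections 3 and 4, $N$ is any positive integer such that

$$\|g_k\|>\varepsilon\qquad(1\le k\le N).\tag{2.3}$$

The letter $C$ denotes constants that depend only on $c,\delta,\sigma_1,\sigma_2$ and $\nu$.

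**Lemma 2.2.** *Algorithm 2.1 has the following properties, with $k\ge2$ in (b) and (c).*

(a) $\sum_ka_k\le\Delta/\delta$, *and* $f(x_k)-\inf f\le\Delta$.

(b) *If $\beta_{k-1}>0$, then $\|y_{k-1}\|\ge\theta\|g_k\|$. If $\beta_{k-1}=0$, then $w_k=\|g_k\|$ and $\|y_k\|\ge\theta\|g_k\|$.*

(c) $\|u_k-u_{k-1}\|\le2(w_k+\sigma_2w_{k-1})/\|g_k\|$.

*Proof.* (a) Sum the inequalities $f(x_{k+1})\le f(x_k)-\delta a_k+\eta_k$.

(b) If $\beta_{k-1}>0$, the test was not triggered, so $g_k^Ty_{k-1}\ge(1-c)\|g_k\|^2$. If $\beta_{k-1}=0$, then $d_k=-g_k$, and (2.2) gives $u_k^Ty_k\ge(1-\sigma_1)\|g_k\|$.

(c) Put $b=\beta_{k-1}\|d_{k-1}\|\ge0$ and $\bar b=\max\{\|d_k\|,b\}$. We have $g_k=bu_{k-1}-\|d_k\|u_k$, and so $\big|\|d_k\|-b\big|\le\|g_k\|$. The triangle inequality now gives

$$\bar b\,\|u_k-u_{k-1}\|\le2\|g_k\|.\tag{2.4}$$

By (2.2),

$$\|g_k\|^2=b\,g_k^Tu_{k-1}+\|d_k\|w_k\le\bar b\,(\sigma_2w_{k-1}+w_k).$$

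Combining the two inequalities proves (c). □

## 3 On HS and PRP methods

Gilbert and Nocedal [12] proved convergence of PRP-type methods by showing that the unit directions change slowly, so that the iterates would leave every bounded set. We follow that idea. Powell's test takes the place of their Property (\*), and no formula for $\beta_k$ is then needed.

**Theorem 3.1.** *Consider Algorithm 2.1 with $D<\infty$. Let $\ell>0$ be such that $\|s_k\|<\ell$ implies $\|y_k\|\le\theta\varepsilon$. Then*

$$N\le\Big(\frac{2D}{\ell}+2\Big)\Big(\frac{2(1+\sigma_2)\Delta}{\delta\varepsilon\ell}+1\Big).\tag{3.1}$$

*Proof.* Let $m=\lfloor2D/\ell\rfloor+1$. We claim that

$$\sum_{k=i}^{i+m}a_k\ge\frac{\varepsilon\ell}{2(1+\sigma_2)}\qquad\text{whenever }1\le i\le N-m.\tag{3.2}$$

Suppose that (3.2) fails for some $i$. If $\beta_{k-1}=0$ for some $i<k\le i+m$, Lemma 2.2(b) gives $\|s_k\|\ge\ell$ and $a_k>\varepsilon\ell$, which is impossible. So all these parameters are positive. By Lemma 2.2(b) again, $\|s_k\|\ge\ell$, and hence $w_k\le a_k/\ell$, for $i\le k<i+m$. For such $k$, Lemma 2.2(c) yields

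$$\|u_k-u_i\|\le\frac{2(1+\sigma_2)}{\varepsilon\ell}\sum_{j=i}^{i+m-1}a_j<1.$$

Thus $u_k^Tu_i\ge1/2$, and $D\ge(x_{i+m}-x_i)^Tu_i\ge m\ell/2>D$. This contradiction proves (3.2).

Apply (3.2) to $\lfloor N/(m+1)\rfloor$ disjoint groups of indices. Lemma 2.2(a) then gives (3.1). □

**Corollary 3.2.** *Let $f$ be continuously differentiable and bounded below, and let the iterates of Algorithm 2.1 be bounded. Then the algorithm stops at a stationary point or $\liminf_k\|g_k\|=0$. If Assumption 1.1(i) holds, then*

$$N\le C\Big(1+\frac{DH^{1/\nu}}{\varepsilon^{1/\nu}}\Big)\Big(1+\frac{\Delta H^{1/\nu}}{\varepsilon^{1+1/\nu}}\Big).$$

*Proof.* The gradient is uniformly continuous on a closed ball containing the iterates. So a suitable $\ell$ exists for every $\varepsilon>0$. Under Assumption 1.1(i), take $\ell=(\theta\varepsilon/H)^{1/\nu}$. □

Boundedness cannot be dropped for PRP\* and HS\*. For the methods without restart, examples of this kind were given by Dai et al. [4] and by Diao [10]. Here we must also keep Powell's test silent. The result shows that [14, Theorem 3.7], which is stated without a boundedness hypothesis, needs one.

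**Proposition 3.3.** *For each $c\in(0,1)$ there is a bounded $f\in C^\infty(\mathbb R^3)$, with bounded derivatives of every order, on which PRP\* and HS\* have a run with $\|g_k\|=1$ for all $k$. The run is admissible for all line search parameters.*

*Proof.* Put $\gamma=\min\{c,1/2\}$. Let $g_1,g_2$ be orthonormal, and put $d_1=-g_1$ and $d_2=-g_1-g_2$. Then $\beta_1=1$ for both formulae.

Suppose that $k\ge2$, $\|g_k\|=1$, $g_k^Td_k=-1$ and $\|d_k\|^2\ge2$. The projection of $g_k$ onto the plane $d_k^\perp$ has norm at least $1/\sqrt2$. So this plane contains a unit vector $g_{k+1}$ with $g_k^Tg_{k+1}=-\gamma$. Test (1.4) is not triggered, and both formulae give $\beta_k=1+\gamma$. Hence $g_{k+1}^Td_{k+1}=-1$ and $\|d_{k+1}\|\ge(1+\gamma)\|d_k\|$, and the induction continues.

Choose lengths $\|s_k\|\in[1,2]$ successively so that the points $x_k$ are distinct. Since $w_k=1/\|d_k\|$, the series $\sum a_k$ converges. By (2.4), $u_k$ converges to some $u$, so $s_k^Tu\ge1/2$ for large $k$. Therefore the mutual distances of the $x_k$ are at least some $2r>0$.

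Let $\chi$ be smooth, equal to $1$ near the origin, and supported in the open unit ball. Define

$$f(x)=\sum_k\chi\Big(\frac{x-x_k}{r}\Big)\Big(\sum_{j\ge k}a_j+g_k^T(x-x_k)\Big).$$

The supports are disjoint, so $f$ has the stated regularity. Moreover $\nabla f(x_k)=g_k$, $f(x_{k+1})=f(x_k)+g_k^Ts_k$ and $g_{k+1}^Td_k=0$. These identities imply (2.1)–(2.2). □

## 4 On FR and DY methods

In this section we assume that Algorithm 2.1 satisfies one of the conditions

$$\beta_k\le\beta_k^{FR}\ \text{ for all }k,\ \text{ and }\ \sigma_1+\sigma_2<1;\tag{F}$$

$$\beta_k\le\beta_k^{DY}\ \text{ for all }k.\tag{D}$$

They cover FR\* and DY\*. They also cover the hybrid parameters $\min\{\beta_k^{PRP},\beta_k^{FR}\}$ and $\min\{\beta_k^{HS},\beta_k^{DY}\}$ of [12, 8] when these are combined with Powell's test.

The first lemma says that the slopes $w_k$ cannot fall quickly. Its recursions are classical [1, 6, 7, 8].

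**Lemma 4.1.** *There is $\kappa\ge1$, depending only on $\sigma_1$ and $\sigma_2$, such that*

$$\frac1{w_k^2}\le\kappa\Big(\frac1{w_j^2}+\frac{k-j}{\varepsilon^2}\Big)\qquad(1\le j\le k\le N).\tag{4.1}$$

*Proof.* Put $q_k=-g_k^Td_k/\|g_k\|^2>0$, and let $k<N$. Squaring $d_{k+1}+g_{k+1}=\beta_kd_k$ gives

$$\|d_{k+1}\|^2=\beta_k^2\|d_k\|^2+(2q_{k+1}-1)\|g_{k+1}\|^2.\tag{4.2}$$

Under (F), condition (2.2) gives $1-\sigma_2q_k\le q_{k+1}\le1+\sigma_1q_k$. Since $q_1=1$, induction shows that $q_-\le q_k\le q_+$, where $q_+=1/(1-\sigma_1)$ and $q_-=1-\sigma_2q_+>0$. Dividing (4.2) by $\|g_{k+1}\|^4$, we obtain

$$(q_{k+1}/w_{k+1})^2\le(q_k/w_k)^2+2q_+/\varepsilon^2.$$

Hence (4.1) holds with $\kappa=2q_+^2/q_-^2$.

Under (D), we have

$$-g_{k+1}^Td_{k+1}+\beta_kg_k^Td_k=\|g_{k+1}\|^2-\beta_kd_k^Ty_k\ge0.$$

Divide (4.2) by $(g_{k+1}^Td_{k+1})^2$ and use $2q-1\le q^2$. This gives $w_{k+1}^{-2}\le w_k^{-2}+\varepsilon^{-2}$, so we may take $\kappa=1$. □

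For $j<k$, let

$$P(j,k)=\sum_{i=j}^{k-1}\|s_i\|,\qquad S(j,k)=\sum_{i=j}^{k-1}a_i,$$

with $P(j,j)=S(j,j)=0$, and put $P=P(1,N+1)$. The next lemma shows that the path can deviate from a straight line only in proportion to $S$. It holds across restarts.

**Lemma 4.2.** *Let $K=2(1+\sigma_2)\sqrt{2\kappa}$, and let $m\ge1$ be an integer. If $1\le j<k\le N+1$ and $k-j\le m$, then*

$$\|x_k-x_j-P(j,k)u_j\|\le\frac{Km}{\varepsilon}S(j,k).\tag{4.3}$$

*Moreover,*

$$P\le D\Big(\frac Nm+1\Big)+\frac{Km\Delta}{\delta\varepsilon}\qquad\text{and}\qquad P\le\frac{\sqrt{\kappa N}\,\Delta}{\delta\varepsilon}.\tag{4.4}$$

*Proof.* We first show that

$$\|u_i-u_j\|\le Kmw_i/\varepsilon\qquad(j\le i<k).\tag{4.5}$$

If $w_i^2>\varepsilon^2/(2\kappa m)$, the right side exceeds $2$ and there is nothing to prove. Otherwise (4.1) gives $w_i^{-2}\le\kappa w_t^{-2}+\frac12w_i^{-2}$ for $j\le t\le i$. Thus $w_t\le\sqrt{2\kappa}\,w_i$, and summing Lemma 2.2(c) gives (4.5).

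Multiply (4.5) by $\|s_i\|$ and sum over $i$ to obtain (4.3). In particular, $P(j,k)\le D+KmS(j,k)/\varepsilon$. Splitting the $N$ steps into $\lceil N/m\rceil$ groups gives the first bound in (4.4).

Finally, $w_1>\varepsilon$, so (4.1) gives $w_k\ge\varepsilon/\sqrt{\kappa N}$. Since $\|s_k\|=a_k/w_k$, the second bound follows from Lemma 2.2(a). □

We now bound the number of steps by the length of the path. Put

$$\ell=\Big(\frac\varepsilon H\Big)^{1/\nu},\qquad U=\frac{\Delta}{\varepsilon\ell},\qquad V=\frac D\ell,\qquad B=\begin{cases}0,&\nu\le1,\\ L\Delta/\varepsilon^2,&\nu>1.\end{cases}\tag{4.6}$$

For $\nu>1$, individual steps may be much shorter than $\ell$. However, the gradient is almost affine along a short, almost straight path. Lemma 2.2(b) forces it to keep changing by a fixed fraction of its norm. We show that these two facts conflict where the gradient norm peaks.

**Lemma 4.3.** *Under Assumption 1.1, $N\le C_1(1+B+P/\ell)$, where $C_1$ depends only on $c,\delta,\sigma_1,\sigma_2,\nu$.*

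*Proof.* By Lemma 2.2(b),

$$\max\{\|y_{k-1}\|,\|y_k\|\}\ge\theta\|g_k\|\qquad(2\le k\le N).\tag{4.7}$$

If $\nu\le1$, one of any two consecutive steps therefore has length at least $\theta^{1/\nu}\ell$. This gives $N-1\le2P/(\theta^{1/\nu}\ell)$. From now on let $\nu>1$.

*Reduction to peaks.* Put $J=\lceil8/\theta\rceil+1$ and $\lambda_j=\|g_j\|/\varepsilon>1$. Call $j\in\{1,\dots,N\}$ a *peak* if

$$\|g_k\|\le2^{|k-j|/J}\|g_j\|\qquad(1\le k\le N).$$

Given $k$, choose $j$ to maximize $2^{-|k-j|/J}\|g_j\|$. The triangle inequality for indices shows that $j$ is a peak. Also $2^{|k-j|/J}\le\|g_j\|/\|g_k\|\le\lambda_j$. Hence

$$N\le\sum_{j\text{ peak}}(1+2J\log_2\lambda_j)\le C\sum_{j\text{ peak}}\lambda_j^{1/2}.\tag{4.8}$$

*Peaks near the ends.* At most $2J$ peaks satisfy $j\le J$ or $j>N-J$. Since $\nabla f$ is $L$-Lipschitz, $\|g_j\|^2\le2L(f(x_j)-\inf f)\le2L\Delta$. So each of these peaks has $\lambda_j^{1/2}\le\lambda_j^2\le2B$.

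*The other peaks.* Let $j$ be a peak with $J<j\le N-J$. Put

$$G=\|g_j\|,\quad i=j-J,\quad P_j=P(i,j+J),\quad S_j=S(i,j+J).$$

For $i\le k\le j+J$, define

$$\hat g_k=g_i+P(i,k)\,\nabla^2f(x_i)u_i.$$

Compare $g_k$ and $\hat g_k$ with $\nabla f(x_i+P(i,k)u_i)$. By (4.3) and Taylor's formula,

$$\|g_k-\hat g_k\|\le E:=\frac{2JKL}{\varepsilon}S_j+HP_j^\nu.\tag{4.9}$$

The points $\hat g_k$ lie in order on a line, and the norm is convex along that line. So one of the index sets $I=\{j-J,\dots,j\}$ and $I=\{j,\dots,j+J\}$ satisfies $\|\hat g_k\|\ge\|\hat g_j\|$ for all $k\in I$. On this set, $\|g_k\|\ge G-2E$.

Let $Y$ be the sum of $\|y_k\|$ over the $J$ steps with $k,k+1\in I$. Applying (4.7) at the $J-1$ interior indices of $I$ gives

$$Y\ge\tfrac12(J-1)\theta(G-2E).$$

Because the $\hat g_k$ are in order, the distances $\|\hat g_{k+1}-\hat g_k\|$ add up to the distance between the two end points. The gradients at the ends of $I$ have norms $G$ and at most $2G$, since $j$ is a peak. Thus (4.9) gives

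$$Y\le3G+2E+2JE.$$

As $(J-1)\theta\ge8$ and $\theta<1$, these two bounds imply $G\le4JE$. Equivalently,

$$\lambda_j\le8J^2K\frac{LS_j}{\varepsilon^2}+4J\Big(\frac{P_j}\ell\Big)^\nu.$$

One of the two terms is at least $\lambda_j/2$. Since $\lambda_j^{1/2}\le\lambda_j^{1/\nu}\le\lambda_j$, in either case

$$\lambda_j^{1/2}\le C\Big(\frac{LS_j}{\varepsilon^2}+\frac{P_j}\ell\Big).$$

Each step contributes to at most $2J$ of the sums $S_j$, and to at most $2J$ of the sums $P_j$. The lemma now follows from (4.8) and Lemma 2.2(a). □

**Theorem 4.4.** *Let $f$ be bounded below and satisfy Assumption 1.1, and let Algorithm 2.1 satisfy (F) or (D). With the notation (4.6), and with $D=\infty$ allowed,*

$$N\le C\big[B+(1+U)(1+\min\{U,V\})\big].\tag{4.10}$$

*In particular, if $\nu=2$ and $D<\infty$, then*

$$N\le C\Big[1+D\sqrt{\frac H\varepsilon}+\frac{\Delta\sqrt H}{\varepsilon^{3/2}}+\frac{(L+HD)\Delta}{\varepsilon^2}\Big].$$

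*Proof.* If $D<\infty$, insert the first bound of (4.4) into Lemma 4.3 with $m=\lfloor2C_1V\rfloor+1$. Then

$$N\le\frac N2+C_1\Big(1+B+V+\frac{KmU}\delta\Big),$$

so $N\le C[B+(1+U)(1+V)]$.

For any $D$, the second bound of (4.4) gives

$$N\le C_1(1+B)+\frac{C_1\sqrt{\kappa N}\,U}{\delta}\le C_1(1+B)+\frac N2+CU^2.$$

The two estimates together give (4.10). □

## 5 Worst-Case Examples

We prescribe a run and then fit a function to it. Prescribing a run first is the approach of Powell [22] and of Cartis, Gould and Toint [2]. Mascarenhas [16] used Whitney's extension theorem for the fitting. In this section $C$ depends only on $\nu$.

We need the following case of Whitney's theorem [23, Chapter VI, Theorem 4]. For $\nu>1$ it is obtained by prescribing zero second derivatives.

**Lemma 5.1.** *Let $\mathcal Y\subset\mathbb R^{10}$ be closed. Let $\psi:\mathcal Y\to\mathbb R$ and $G:\mathcal Y\to\mathbb R^{10}$ be bounded by $\Lambda$, and suppose that for all $x,x'\in\mathcal Y$,*

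$$|\psi(x')-\psi(x)-G(x)^T(x'-x)|\le\Lambda\|x'-x\|^{1+\nu},\qquad\|G(x')-G(x)\|\le\Lambda\|x'-x\|^\nu.\tag{5.1}$$

*Then there is a function on $\mathbb R^{10}$ with values $\psi$ and gradients $G$ on $\mathcal Y$ that is bounded by $C\Lambda$ and satisfies Assumption 1.1 with constants $C\Lambda$. If $\nu>1$, its Hessian vanishes on $\mathcal Y$.*

The run consists of $M$ blocks. In each block, about $2R^2$ steps wind along two spirals of radius $O(R)$ while $f$ falls by only $O(R)$. Three further steps lead to the next block. The blocks are placed on a Cantor-type set, in the spirit of Whitney's example [24], so that nearby blocks have nearby function values.

**Lemma 5.2.** *There is $C_2\ge1$, depending only on $\nu$, with the following property. Let $R\ge1$ and $1\le M\le R^\nu$ be integers, and put $r=(RM)^{1/(1+\nu)}$. Then there are $f:\mathbb R^{10}\to\mathbb R$ and $x_1$ such that:*

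(a) *Assumption 1.1 holds with $H=C_2$ and, if $\nu>1$, $L=C_2r^{\nu-1}$.*

(b) *$f(x_1)-\inf f\le C_2RM$, and the set $\{f\le f(x_1)\}$ has diameter at most $C_2R$.*

(c) *For all values of $c$ and of the line search parameters, FR\*, PRP\*, HS\* and DY\* admit the same first $2R^2M$ iterates. At these iterates $\|g_k\|\ge1$. Each of them after $x_1$ is a strict local minimizer of $f$ on the preceding search line.*

*Proof.* Use the orthogonal decomposition $\mathbb R^{10}=\operatorname{span}\{e_1,e_2\}\oplus\mathbb C^2\oplus\mathbb R^4$, where $e_1,e_2$ are orthonormal and $\mathbb C$ is identified with $\mathbb R^2$. Note that $1\le r\le R$.

*Step 1: the positions of the blocks.* Let $\lambda=16^{1/(1+\nu)}$, so that $5/2\le\lambda\le16$. Write $m=\sum_im_i16^i$ in base $16$, and let $v(m_i)\in\{0,1\}^4$ list the binary digits of $m_i$. Put

$$p_m=R^{1/(1+\nu)}\sum_i\lambda^iv(m_i)\in\mathbb R^4\qquad(0\le m\le M).$$

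Then

$$\|p_m\|\le4R,\qquad\|p_m-p_{m'}\|\ge\tfrac1{48}(R|m-m'|)^{1/(1+\nu)}.\tag{5.2}$$

Indeed, summing the geometric series gives $\|p_m\|\le\frac{10}3(Rm)^{1/(1+\nu)}$. For the second bound, let $i$ be the highest position at which the digits of $m$ and $m'$ differ. Then $|m-m'|<16^{i+1}$, while some coordinate of the two sums differs by at least $\lambda^i-\sum_{j<i}\lambda^j\ge\lambda^i/3$.

*Step 2: the spirals.* Define the spiral of Theodorus by

$$z_0=0,\qquad z_1=1,\qquad z_{j+1}=(1+\mathrm i/\sqrt j)\,z_j\quad(j\ge1).$$

Then $|z_j|^2=j$, and $z_{j+1}-z_j$ is a unit vector orthogonal to $z_j$.

Put $Q=2R^2+1$. Within a block we number the points $1,\dots,Q+3$ and give their positions $X_k$ relative to the first one. Thus $X_1=0$ and $X_{k+1}=X_k+\alpha_kd_k$. For $1\le k\le Q$, set

$$d_k=e_1+\big(z_{\lfloor k/2\rfloor},\,z_{\lfloor(k-1)/2\rfloor}\big),\qquad g_1=-e_1,\qquad g_k=d_{k-1}-d_k\quad(k\ge2),$$

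$$\alpha_1=1,\qquad\alpha_{2j}=\alpha_{2j+1}=j^{-1/2}.$$

For $k\ge2$, the gradients are unit vectors that alternate between the two complex planes. They satisfy $g_k^Td_{k-1}=g_k^Tg_{k-1}=0$. Also $\|d_k\|=\sqrt k$ and $\alpha_k\ge1/\sqrt k$, so every step has length at least $1$.

We claim that $\|X_k\|\le CR$ for $k\le Q+1$. The $e_1$-coordinate is at most $\sum_k\alpha_k\le1+4R$. The first complex coordinate of $X_{2j}$ telescopes:

$$\sum_{1\le t<j}\frac{2z_t}{\sqrt t}=-2\mathrm i\,(z_j-z_1).$$

That of $X_{2j+1}$ differs from this by a unit vector. The second complex coordinate differs from the first by at most $\sum_{j\le R^2}\alpha_{2j}\le2R$. This proves the claim.

*Step 3: passing to the next block.* In block $m$, where $0\le m<M$, let $e=(-1)^me_2$. Continue as follows.

| $k$ | $g_k$ | $\beta_{k-1}$ | $d_k$ | $\alpha_k$ |
|---|---|---|---|---|
| $Q+1$ | $-2e$ | $4$ | $2e+4d_Q$ | $1$ |
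| $Q+2$ | $\frac12e_1-e$ | $0$ | $e-\frac12e_1$ | $2h$ |
| $Q+3$ | $-\mu(\frac25e_1+\frac15e+\xi)$ | $\frac45\mu$ | $\mu(e+\xi)$ | $T/\mu$ |

Here $h>0$ and $Z\in\mathbb C^2$ are defined by $X_{Q+2}=he_1+2e+Z$. They do not depend on $m$, and $h+\|Z\|\le CR$. The remaining quantities are

$$T=\sqrt5\,(8R+\|Z\|),\qquad\xi=\frac{p_{m+1}-p_m-Z}{T},\qquad\mu=\frac5{1+5\|\xi\|^2}.$$

By (5.2), $\|\xi\|^2\le1/5$, so $5/2\le\mu\le5$. The three gradients in the table have squared norms $4$, $5/4$ and $\mu$.

Place the first point of block $m$ at $p_m$ if $m$ is even, and at $p_m+(2+2h+T)e_2$ if $m$ is odd. Since $X_{Q+3}=(2+2h)e+Z$, the last step of a block ends exactly at the first point of the next, where the gradient is $-e_1$. All points of block $m$ have $\mathbb R^4$-component $p_m$. The finite set $\mathcal X$ of the points of all $M$ blocks has diameter at most $CR$.

Direct substitution gives (1.2) and $g_{k+1}^Td_k=0$ at every step. Hence $g_k^Td_k=-\|g_k\|^2$. Consecutive gradients are orthogonal except at two places in each block:

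$$g_{Q+1}^Tg_{Q+2}=2>\|g_{Q+2}\|^2,\qquad g_{Q+3}^T(-e_1)=\tfrac25\mu\ge1=\|e_1\|^2.$$

At these two places (1.4) holds for every $c<1$, and the method restarts as prescribed. Everywhere else (1.4) fails, and all four formulae in (1.3) equal $\|g_{k+1}\|^2/\|g_k\|^2$, which is the prescribed value.

*Step 4: function values.* Define $\varphi=0$ at the first point, and let $\varphi$ fall by $a_k=\alpha_k\|g_k\|^2$ at each step. In one block it falls by $F=\frac72h+T\le CR$. We claim that distinct $x,x'\in\mathcal X$ satisfy

$$\|x-x'\|\ge\tfrac1{48},\qquad|\varphi(x)-\varphi(x')|\le C\|x-x'\|^{1+\nu}.\tag{5.3}$$

For points in blocks $m\ne m'$, this follows from (5.2) and $|\varphi(x)-\varphi(x')|\le2F|m-m'|$.

Now consider a single block. The points $X_{Q+2}$ and $X_{Q+3}$ are at distance at least $2$ from every other point, by their $e_2$-coordinates. For $j<k\le Q+1$, the $e_1$-coordinates of $X_j$ and $X_k$ differ by $\sum_{i=j}^{k-1}\alpha_i$. If this sum is below $1/2$, use (2.4), which gives

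$$\|u_i-u_{i-1}\|\le2/\sqrt i\le2\alpha_i.$$

It follows that $u_i^Tu_j\ge1/2$ for $j\le i<k$. In both cases $\|X_k-X_j\|\ge1/2$.

For $k\le Q+2$, the value of $\varphi$ at the $k$th point is $-mF-e_1^TX_k$. The point $X_{Q+3}$ is at distance at least $2h$ from the others, and its value differs from theirs by at most $\frac72h$. Thus $|\varphi(x)-\varphi(x')|\le2\|x-x'\|$ within a block, and (5.3) follows.

*Step 5: the function.* Let

$$\mathcal Y=\mathcal X\cup\{x:\operatorname{dist}(x,\mathcal X)\ge r\}.$$

On $\mathcal X$, put $\psi=\varphi-r^{1+\nu}$ and let $G$ be the prescribed gradient. On the rest of $\mathcal Y$, put $\psi=0$ and $G=0$. Then $|\psi|\le Cr^{1+\nu}$ and $\|G\|\le3$. Together with (5.3) and $r\ge1$, this gives (5.1) with $\Lambda=C$.

Apply Lemma 5.1 on $\mathcal Y/r$ to the data $\psi(r\,\cdot)/r^{1+\nu}$ and $G(r\,\cdot)/r^\nu$. These are bounded by $C$ and satisfy (5.1) with the same constant. Scaling back, we obtain a function $f$ with the prescribed data and $|f|\le Cr^{1+\nu}=CRM$. It satisfies (a).

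Since $f(x_1)<0$ and $f$ vanishes at distance at least $r$ from $\mathcal X$, property (b) holds. At each prescribed step, $f(x_{k+1})=f(x_k)+g_k^Ts_k$ and $g_{k+1}^Td_k=0$. So (2.1)–(2.2) hold for all parameters. There are $M(Q+3)\ge2R^2M$ prescribed points.

It remains to make these points local minimizers on the search lines. At each $x'\in\mathcal X$, the function $f$ differs from its linearization by at most $C\|x-x'\|^{1+\nu}$. Add to $f$ the function

$$2C\sum_{x'\in\mathcal X}\chi\big(100(x-x')\big)\|x-x'\|^{1+\nu},$$

where $\chi\ge0$ is a cutoff as in Proposition 3.3. By (5.3) the supports are disjoint. The prescribed values and gradients are unchanged, and (a) and (b) persist with larger constants. Each $x'$ is now a strict local minimizer on every line through it orthogonal to $G(x')$. This proves (c). □

**Theorem 5.3.** *For each $\nu\in(0,2]$ there is $C_0$ with the following property. Let $H,\Delta,\varepsilon>0$ and $0<D\le\infty$ be given, define $U,V$ by (4.6), and suppose that $\Delta\le HD^{1+\nu}$ and $\min\{U,V\}\ge C_0$. Then there are $f:\mathbb R^{10}\to\mathbb R$ and $x_1$ such that:*

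(a) *Assumption 1.1 holds with the constant $H$ and, if $\nu>1$, with $L=H(\Delta/H)^{(\nu-1)/(\nu+1)}$.*

(b) *$f(x_1)-\inf f\le\Delta$, and the set $\{f\le f(x_1)\}$ has diameter at most $D$.*

(c) *For all values of $c$ and of the line search parameters, each of FR\*, PRP\*, HS\* and DY\* has a run with decreasing function values in which (2.3) holds for some*

$$N\ge U\min\{U,V\}/C_0.$$

*Proof.* Put

$$W=\min\{U,V\},\qquad\tau=(2C_2)^{1/\nu}\ell,\qquad C_3=(2C_2)^{1+1/\nu}.$$

Take $C_0\ge C_3$, and choose

$$R=\lfloor W/C_3\rfloor,\qquad M=\min\{\lfloor U/W\rfloor,\lfloor R^\nu\rfloor\}.$$

The hypothesis $\Delta\le HD^{1+\nu}$ says that $U\le V^{1+\nu}$. Hence $1\le U/W\le W^\nu$. Therefore $R\ge W/C$ and $M\ge U/(CW)$, and so $2R^2M\ge UW/C$.

Let $f_0$ be the function of Lemma 5.2, and put $f(x)=2\varepsilon\tau f_0(x/\tau)$. The prescribed run of $f_0$ scales to a run of $f$, with the same parameters $\beta_k$ and with $\|g_k\|\ge2\varepsilon$. Continue it by any admissible steps that decrease $f$. This gives (c) when $C_0$ is large enough.

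The Hölder constant of $f$ is at most $2\varepsilon C_2/\tau^\nu=H$. The initial gap is at most $C_3\varepsilon\ell RM\le\Delta$. The level set has diameter at most $C_2\tau R\le D$. For $\nu>1$, the Hessian is bounded by $H(\tau r)^{\nu-1}$, and $(\tau r)^{1+\nu}=C_3\varepsilon\ell RM/H\le\Delta/H$. This proves (a) and (b). □

**Corollary 5.4.** *Fix $\nu$, $c$ and the line search parameters, with $\sigma_1+\sigma_2<1$ in the case of FR\*. Consider all dimensions, all functions satisfying Assumption 1.1 with $H=L=1$, and all starting points with $f(x_1)-\inf f\le1$. As $\varepsilon\to0$, the largest number of iterations needed to reach $\|g_k\|\le\varepsilon$ is:*

(a) *$\Theta(\varepsilon^{-1-2/\nu})$ over runs whose iterates have diameter at most $1$. This holds for FR\* and DY\* when $0<\nu\le2$, and for PRP\* and HS\* when $0<\nu\le1$.*

(b) *$\Theta(\varepsilon^{-2-2/\nu})$ over all runs of FR\* or DY\*, when $0<\nu\le2$.*

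(c) *Infinite over all runs of PRP\* or HS\*, when $0<\nu\le2$.*

*Proof.* Here $U$ has order $\varepsilon^{-1-1/\nu}$, and $V=\varepsilon^{-1/\nu}$ when $D=1$. Also $B=O(\varepsilon^{-2})$, and $2\le1+2/\nu$. The upper bounds are Corollary 3.2 and Theorem 4.4. The lower bounds in (a) and (b) are Theorem 5.3 with $H=\Delta=1$ and $D=1$ or $D=\infty$. For (c), multiply the function of Proposition 3.3 by a small positive constant. □

## 6 Conclusion

We have determined the worst-case iteration complexity of FR\* and DY\* for all $0<\nu\le2$, with or without bounded iterates. For bounded iterates and $\nu\le1$, we have done the same for PRP\* and HS\*. The bounds count iterations and do not count the evaluations made inside the line search.

Three questions remain open.

1. For PRP\* and HS\* with $\nu>1$ and bounded iterates, our results leave a gap between $\Omega(\varepsilon^{-1-2/\nu})$ and $O(\varepsilon^{-3})$. Theorem 4.4 closes it only if their parameters are capped as in (F) or (D).
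2. Our upper bounds need $\sigma_2<\infty$, so they do not cover the one-sided Wolfe condition.
3. The steps in Lemma 5.2 end at local minimizers on the search lines. We have not shown that these can be made the first or the global minimizers.
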